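# Bandlimited Signals on Preferential Attachment Graphs: Spectral Edge, Localization Away From Hubs, and Single Bit Subsampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sampling strategies for graph signals often rely on the observation that the low order Laplacian eigenvectors of complex networks are localized. We prove this, in the sense of energy concentration, for affine preferential attachment graphs in which each new node draws $m\ge2$ links independently. These include the Barabási-Albert (BA) graph. All results hold with probability tending to one as the number $N$ of nodes grows. For $2\le B=o(N)$, the $B$-th smallest eigenvalue of the combinatorial Laplacian is $(\sqrt m-1)^2+\pi^2\sqrt m/h^2+O(h^{-3})$, where $h=\log_m\ln(N/B)$. In particular, the algebraic connectivity tends to $(\sqrt m-1)^2$ for every power-law exponent. Every zero-mean signal of bandwidth $B$ has almost all of its energy on one set of $o(N)$ nodes, each of degree exactly $m+1$. For $N^\alpha\le B\le N^{1-\alpha}$ with fixed $\alpha>0$, single bit recordings in Gaussian noise from $N^{1-\kappa}$ nodes, for some $\kappa>0$, estimate a bounded bandlimited signal with mean-squared error $O(B/N)$.**

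***Index Terms*—graph signal processing, preferential attachment, algebraic connectivity, localization, sampling, quantization**

## I. Introduction

In graph signal processing, a bandlimited signal is a combination of the first few eigenvectors of the graph Laplacian [2]. The best nodes to sample depend on where these eigenvectors have their energy. On many large networks they are observed to be localized [3], [4].

Goyal and Kumar [1], building on [5], estimate a signal of bandwidth $B$ from one noisy bit at each of $N$ nodes, with mean-squared error $O(B/N)$. They also find by simulation that a small set of nodes is enough on the BA graph [6]. They attribute this to localization caused by hubs. Three questions arise. Are the low order eigenvectors of this graph localized? If so, where? And can most nodes be skipped without losing the rate $O(B/N)$?

Rigorous work on these graphs does not answer these questions. Mihail, Papadimitriou and Saberi showed that the conductance, and hence the spectral gap, stays bounded away from zero [7]. Montealegre and Vu proved localization of the leading eigenvectors of the *adjacency* matrix [8]. The limiting spectral measure of the normalized Laplacian is obtained in [9], but such a limit does not control any $o(N)$ eigenvalues. The algebraic connectivity of the BA graph has been studied numerically [10], and to our knowledge its limit has not been published.

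The closest predictions come from physics. Hata and Nakao argue by perturbation that Laplacian eigenvectors localize on nodes of similar degree [11]. For uncorrelated networks of minimum degree $m$, Samukhin, Dorogovtsev and Mendes predict a spectral edge at $m-2\sqrt{m-1}$, produced by rare regular subtrees [12]. Related Lifshitz tails on trees are studied in [13]. We show that rare subtrees also govern preferential attachment, although the relevant degree is $m+1$ and the minimum degree is $m$.

*Main contributions:* We consider affine preferential attachment with a fixed number $m\ge2$ of independent links per node. The following hold with probability tending to one.

(i) For $2\le B=o(N)$, we find the eigenvalue $\lambda_B$ to second order (Theorem 1). Its limit $(\sqrt m-1)^2$ equals the gap of a random $(m+1)$-regular graph, given by Friedman's theorem [14].

(ii) In the same range, all zero-mean bandlimited signals concentrate on an explicit set of $o(N)$ nodes of degree $m+1$. If $B\le N^{1-\alpha}$ with $\alpha>0$ fixed, then $N^{1-\kappa}$ such nodes carry 95% of the energy, for some $\kappa>0$ (Theorem 2). Thus the localization proposed in [1] holds asymptotically, but it takes place away from the hubs.

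(iii) For $N^\alpha\le B\le N^{1-\alpha}$, a polynomially small fraction of the nodes gives the single bit rate $O(B/N)$ for bounded signals (Theorem 3). The nodes are chosen without computing eigenvectors.

The main difficulty is to exclude eigenvectors that are spread over the graph. We do this by following a matrix inverse while the graph grows, and merging the few nodes at which it becomes large. Following an inverse under low rank updates is the idea of the barrier method [15], [16]. Setting aside a few nodes to expose a spectral gap appears in [17].

*Outline:* Sec. II fixes notation and Sec. III gives the model. Sec. IV counts subgraphs, and Sec. V proves a lower bound on the Laplacian. Eigenvalues and localization are treated in Sec. VI and the subsampler in Sec. VII. Sec. VIII concludes.

## II. Review of Graph Signal Processing

Let $\mathbf L$ be the combinatorial Laplacian of a connected multigraph on $\{1,\dots,N\}$. Its quadratic form is
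$$\mathcal E(f)=f^T\mathbf Lf=\sum_{\text{edges }uv}(f_u-f_v)^2 .$$
Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be its eigenvalues, and fix any corresponding orthonormal eigenbasis. The number $\lambda_2$ is the *algebraic connectivity*. A signal has *bandwidth* $B$ if it lies in the span of the first $B$ eigenvectors. Such a signal satisfies $\mathcal E(f)\le\lambda_B\|f\|^2$, where $\|\cdot\|$ is the Euclidean norm.

We write $d_v$ for the degree of $v$, $\mathrm{vol}(S)=\sum_{v\in S}d_v$ and $\|f\|_S^2=\sum_{v\in S}f_v^2$. The mean of $f$ is $\bar f$. The all-ones vector is $\mathbf 1$, and $e_v$ is a coordinate vector.

## III. Graph, Signal and Sampling Model

Fix an integer $m\ge2$, a real $\delta>-m$, and a connected *seed* graph of minimum degree at least $m$. When the graph has $n$ nodes, give node $v$ the weight $p_v=d_v+\delta$, and put
$$Z_n=\sum_{v\le n}p_v=(2m+\delta)n+O(1),\qquad \pi_n(v)=p_v/Z_n .$$
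Node $n+1$ draws $m$ targets independently from $\pi_n$ and links to them. Repeated targets give parallel edges. The process stops at $N$ nodes. The BA graph is the case $\delta=0$. In general the degrees follow a power law with exponent $3+\delta/m$ [18].

A non-seed edge is called an *out-edge* of its younger end (the tail) and an *in-edge* of its older end (the head). Put $a=m/(2m+\delta)\in(0,1)$, and note that $a(m+\delta)=m(1-a)$.

The signal $g$ has bandwidth $B$ and $\|g\|_\infty\le1$. As in [1], a sampled node records the single bit $X_v=\mathbb 1(g_v+W_v>0)$. The $W_v$ are i.i.d. zero-mean Gaussian, with a known positive variance that includes any dither. With $F$ their distribution function, $\mathbb EX_v=F(g_v)$. The error of an estimate $\hat g$ is $\mathrm{MSE}=N^{-1}\mathbb E\|\hat g-g\|^2$.

Throughout, $B=B(N)$ satisfies $2\le B=o(N)$, and
$$h=\log_m\ln(N/B),\qquad K=m^{\sqrt h},\qquad \lambda_*=(\sqrt m-1)^2,\qquad \Lambda(x)=m+1-2\sqrt m\cos\frac\pi x .$$
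Thus $K\to\infty$, $K=o(\ln N)$ and $K^{-1/4}=o(h^{-3})$. As $x\to\infty$,
$$\Lambda(x)=\lambda_*+\pi^2\sqrt m\,x^{-2}+O(x^{-4}),\qquad \Lambda'(x)\sim-2\pi^2\sqrt m\,x^{-3}.\tag{1}$$
Unless stated otherwise, positive constants $c,C$ depend only on $m$, $\delta$ and the seed. "W.h.p." means with probability tending to one as $N\to\infty$.

## IV. Small Sets and Islands

Let $e(S)$ be the number of non-seed edges with both ends in $S$.

**Proposition 1.** *(a) There is $q\in(1,2]$ with $\mathbb E\sum_vd_v^q\le CN$.*

*(b) W.h.p., every node $v\le\ln^3N$ has degree at least $c\ln N$.*

*(c) Let $\eta=\eta(N)\to0$ and $\varepsilon=(\ln(1/\eta))^{-1/2}$. W.h.p., every $S$ with $|S|\le\eta N$ satisfies $e(S)\le|S|+\varepsilon\,\mathrm{vol}(S)$.*

*Proof.* Write $(p)_k=p(p+1)\cdots(p+k-1)$. Each new link to $v$ multiplies $(p_v)_k$ by at most $1+k/p_v$, where $p_v$ is the weight at the start of the step. So one step multiplies $\mathbb E(p_v)_2$ by at most $(1+2/Z_n)^m$, and finally $\mathbb Ep_v^2\le C(N/v)^{2a}$. Any $q\in(1,2]$ with $qa<1$ gives (a).

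Next fix a set $S$ of size $s$. Choose $k$ of the draws made by its nodes, and prescribe their targets in $S$. For $t\in(0,1]$ put
$$\theta_N=t,\qquad\theta_n=\theta_{n+1}(1+m/Z_n),\qquad z_n=(1+\theta_n)^{-1}.$$
Then $\theta_n\asymp t(N/n)^a$ and $z_{n+1}/z_n\le\exp(m(1-z_{n+1})/Z_n)$.

At time $n$, let $k_v$ count the prescribed edges into $v$ that are still to be drawn. Let $\Xi_n$ be $\prod_{v\in S,\,v\le n}(p_v)_{k_v}z_n^{p_v}$ if all prescribed draws so far have succeeded, and zero otherwise. Let $P\le Z_n$ and $k'$ be the sums of $p_v$ and $k_v$ over the same nodes.

In the next step, first replace $z_n$ by $z_{n+1}$. In conditional expectation, each free draw then contributes a factor at most
$$1+\big(z_{n+1}k'-(1-z_{n+1})P\big)/Z_n,$$
and each prescribed draw a factor at most $z_{n+1}/Z_n$. If $j$ draws of the step are prescribed, it follows that
$$\mathbb E[\Xi_{n+1}\mid\text{past}]\le\Xi_n\,(3z_{n+1}/Z_n)^j\exp(mz_{n+1}k'/Z_n).$$
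When $n+1\in S$, the right side has the further factor $(m+\delta)_{k_{n+1}}z_{n+1}^{m+\delta}$.

Now $\sum_nz_{n+1}/Z_n\le C\ln(2/t)$ and $z_u\le C(u/N)^a/t$. Apart from powers of $2/t$ and rising factorials, a node $u\in S$ with $j\le m$ prescribed draws therefore contributes
$$N^{-j}(u/N)^{(m-j)(1-a)}\le N^{-j}.$$
For $S=\{v\}$, $k=0$ and $t=1$, this gives $\mathbb E2^{-p_v}\le C(v/N)^{m(1-a)}$. Markov's inequality and a union bound prove (b).

In general, with $k_v$ now the total number of prescribed edges into $v$,
$$\mathbb E\Big[\mathbb 1(\text{all prescribed draws succeed})\,(1+t)^{-\sum_{v\in S}p_v}\Big]\le(2/t)^{Cs}N^{-k}\prod_{v\in S}(C)_{k_v}.\tag{2}$$
Suppose $S$ violates (c), and $e(S)=k=s+j$. Then $j>\varepsilon s$ and $\mathrm{vol}(S)\le ms/\varepsilon$. With $t=\varepsilon$, the power of $1+t$ in (2) is at least $\exp(-Cs)$.

There are at most $(3N/s)^s2^{ms}$ choices of $S$ and of the draws. Summing $\prod(C)_{k_v}$ over their targets gives $(Cs)_k\le(C's)^k$. So a violation with given $s,j$ has probability at most
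$$(2/\varepsilon)^{Cs}(s/N)^j\le(2/\varepsilon)^{Cj/\varepsilon}\eta^j\le\eta^{j/2}.$$
Finally, $\sum_{j\ge1}(j/\varepsilon)\eta^{j/2}\to0$. □

**Definition 1.** *An* island *is a connected component of the subgraph induced by the nodes of degree $m+1$. Let $s_v$ be the size of the island containing $v$, with $s_v=0$ if $d_v\ne m+1$. Put $\Phi_k=\{v:s_v\ge k\}$.*

By Proposition 1(b), w.h.p. no island meets the seed. Each island node then has exactly one in-edge. Hence an island is a tree directed away from its youngest node, which we call its top.

**Proposition 2.** *If $k\to\infty$ and $k=O(\ln N)$, then w.h.p. $|\Phi_k|\le Ne^{-ck}$. In particular, w.h.p. every island has at most $C\ln N$ nodes.*

*Proof.* We may take $k$ to be an integer. Each node of $\Phi_k$ lies in a $k$-node subtree of an island. By Proposition 1(b), it suffices to count subtrees whose nodes all exceed $\ln^3N$.

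Put $b_n=(m+\delta)/Z_n$ and fix such a tree, with its draws specified. The draw that links to a non-top node $v$ succeeds with probability at most $b_v$, since $v$ can have no other in-edge. Every free draw must avoid the non-top nodes already born. So the tree has probability at most
$$C\prod_{v\text{ not top}}b_v\exp\Big(-m\sum_{n=v}^{N-1}b_n\Big).$$
Here $C$ bounds the factor $\exp(O(k^2/\ln^3N))$ lost by treating the prescribed draws as free in the exponent.

The sum over $v$ of one factor of this product is at most $\int_0^\infty e^{-mx}dx=1/m$. By inserting nodes from youngest to oldest, a given node set supports $\prod_{i<k}((m-1)i+1)\le(m-1)^{k-1}k!$ trees. The expected number of subtrees is therefore at most
$$CN\,\frac{m^{-(k-1)}}{(k-1)!}\,(m-1)^{k-1}k!=CNk(1-1/m)^{k-1}.$$
Markov's inequality completes the proof. □

**Proposition 3.** *W.h.p., $\lambda_B\le\Lambda(h-C)$.*

*Proof.* Call a complete $m$-ary tree of depth $k$ *perfect* if it consists of non-seed nodes, is directed away from its root, and receives no edges other than its own. Distinct perfect trees are disjoint, and no edge joins them.

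On a perfect tree, put $f=m^{-i/2}\sin(\pi(i+1)/(k+2))$ at level $i=0,\dots,k$, and put $f=0$ elsewhere. This is an eigenvector of the tree's adjacency matrix, with eigenvalue $2\sqrt m\cos(\pi/(k+2))$. All degrees on the tree are at most $m+1$, so $\mathcal E(f)\le\Lambda(k+2)\|f\|^2$. By the min-max principle, it suffices to find $B$ perfect trees with $k\ge h-C$.

Such a tree has $s\le2m^k$ nodes. Given $s$ nodes in $(N/2,N]$, the number of placements with each child older than its parent is $s!$ divided by the product of the subtree sizes. This product is at most $e^{Cs}$. Each placement is perfect with probability at least $(c/N)^{s-1}(1-Cs/N)^{mN}$. The expected number of perfect trees is thus at least $Ne^{-Cs}$. For $k=\lfloor h\rfloor-C'$ with $C'$ large, this is at least $N^{3/4}B^{1/4}$, which is much larger than both $B$ and $\sqrt N$.

For concentration we use the coupling of [19]. Change the draws of one node, and consider the at most $2m$ old and new targets. Their total weight is unchanged. Later draws can therefore be coupled to agree unless both fall in this set. Perfect trees avoiding the set are unaffected, so the count changes by at most $2m$. Azuma's inequality finishes the proof. □

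## V. A Lower Bound on the Laplacian

We treat signals of small support and bounded signals separately. Both arguments use one scalar recursion, which plays the role of a Faber-Krahn inequality on trees [20].

Fix a sufficiently large constant $D\ge3$. For $k\ge1$, put $\mu(k)=\Lambda(2D+\log_mk)$. This function decreases to $\lambda_*$.

**Proposition 4.** *For each $k\ge1$ there is a function $r$ on $[1,k]$ with $|\sqrt m\,r(\ell)-1|\le1/D$ and the following property. If $\ell_j\ge1$ and $\ell=\ell_1+\dots+\ell_m\le k$, then*
$$\sum_{j=1}^m(1-r(\ell_j))-\mu(k)\ge\frac1{r(\ell)}-1.\tag{3}$$

*Proof.* Let $x_*=2D+\log_mk$ and $\omega=\pi/x_*$. For $D\le x\le x_*-D$, put
$$\rho(x)=\frac{\sin\omega(x-1)}{\sqrt m\,\sin\omega x},\qquad r(\ell)=\rho(D+\log_m\ell).$$
The bounds on $r$ hold because $\sin y/y$ decreases on $(0,\pi)$ and $\sin y=\sin(\pi-y)$.

We have $\rho'>0$ and $\rho''/\rho'=-2\omega\cot\omega x\le2/D<\ln m$. Hence $r$ is concave, and $\sum_jr(\ell_j)\le m\,r(\ell/m)$. Now (3) follows from the identity $m+1-\Lambda(x_*)-m\rho(x-1)=1/\rho(x)$. □

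**Proposition 5.** *With $\eta,\varepsilon$ as in Proposition 1(c), w.h.p. every $f$ supported on at most $\eta N$ nodes satisfies*
$$\mathcal E(f)\ge\sum_{s_v>0}\big(\mu(ms_v)-C\sqrt\varepsilon\big)f_v^2+(\lambda_*+c)\sum_{s_v=0}f_v^2 .$$

*Proof.* Discard the seed edges. Put $\ell(v)=1$ off the islands. For an island node, let $\ell(v)$ be the sum of $\ell$ over its $m$ targets, so that $\ell(v)\le ms_v$. If the head $v$ of an edge $e$ is in an island, put $r_e=r(\ell(v))$, using Proposition 4 with $k=ms_v$. Otherwise put $r_e=(1-1/D)/\sqrt m$. Let $\beta=(\sqrt m+1/\sqrt m-2)/2>0$.

An *assignment* gives some of the edges to one of their ends, with at most one edge per node. Its energy counts $(f_u-f_v)^2$ for each assigned edge and $f_u^2+f_v^2$ for every other edge. For an assigned edge with tail $u$ and head $v$, use
$$(f_u-f_v)^2\ge\begin{cases}(1-r_e)f_u^2-(1/r_e-1)f_v^2&\text{if it is given to }v,\\[2pt] \frac\beta{1+\beta}f_v^2-\beta f_u^2&\text{if it is given to }u.\end{cases}$$

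Collect the coefficient of $f_v^2$. A non-seed node starts from $\sum(1-r_e)=\lambda_*+\sqrt m-1+O(1/D)$, summed over its out-edges. Being given an in-edge costs $1/r_e-1=\sqrt m-1+O(1/D)$. Being given an out-edge costs less, namely $1-r_e+\beta=\sqrt m-1-\beta+O(1/D)$. Each in-edge not given to $v$ adds at least $\beta/(1+\beta)$. There are three cases.

- For an island node, the cost is at most $1/r(\ell(v))-1$. By (3), the coefficient is at least $\mu(ms_v)$.
- A node with no in-edge has coefficient at least $\lambda_*+\beta-O(1/D)$.
- A node with $i\ge2$ in-edges has coefficient at least $\lambda_*+(i-1)\beta/(1+\beta)-O(1/D)$.

For large $D$, the last two bounds are at least $\lambda_*+cd_v$. The same holds for seed nodes, since they have at least $c\ln N$ in-edges.

Let $S$ be the support of $f$. Apply Proposition 1(c) to its subsets. By the max-flow min-cut theorem, each edge inside $S$ can be split fractionally between its ends so that $v$ receives at most $1+\varepsilon d_v$. Divide the shares of $v$ by $1+\varepsilon d_v$. The result is a fractional matching between edges and nodes, hence an average of assignments.

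The leftover shares $\nu_{e,v}\in[0,1]$ satisfy $\sum_e\nu_{e,v}\le\varepsilon d_v$. So $\mathcal E(f)$ is at least the average energy of these assignments minus
$$\sum_v\sum_{e=uv}2\nu_{e,v}|f_uf_v|\le\sum_v\sum_{e=uv}\nu_{e,v}\big(f_v^2/\sqrt\varepsilon+\sqrt\varepsilon f_u^2\big)\le2\sqrt\varepsilon\sum_vd_vf_v^2 .$$
Since $\varepsilon\to0$, the claim follows. □

The next proposition is the main step. It shows that merging a small set of nodes leaves a spectral gap above $\lambda_*$.

**Proposition 6.** *W.h.p. there is a set $A$ with $\mathrm{vol}(A)\le Ne^{-cK}$ such that every $f$ that is constant on $A$ satisfies*
$$\mathcal E(f)\ge(\mu(K)-N^{-c})\,\|f-\bar f\mathbf 1\|^2 .$$

*Proof.* Put $H=N^{(1-1/q)/10}$, $n_1=\lceil N/H\rceil$ and $\lambda=\mu(K)-m^2/H$. By Proposition 1(a), w.h.p. $\sum d_v^q\le KN$. On this event, $\max_v\pi_n(v)\le H^{-8}$ for $n_1\le n\le N$. By Hölder's inequality, it is also enough to bound $|A|$ in place of $\mathrm{vol}(A)$.

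*Step 1: Updating the inverse.* We follow the graph from time $n_1$ and keep a set $A$ of *tied* nodes, initially $\{1,\dots,n_1\}$. Let $\mathcal E_n$ be the energy at time $n$, with a few edges rerouted as in Step 2. We keep the form
$$Q_n(f)=\mathcal E_n(f)-\lambda\|f-\bar f\mathbf 1\|^2,\qquad f\in\mathbb R^n,$$
positive definite on the zero-mean vectors that are constant on $A$. Initially this space is $\{0\}$. Let $R\succeq0$ be the inverse of the form on this space, extended by zero on its orthogonal complement. Write $R_v=Re_v$.

Tying a further node $v$ replaces $R$ by
$$R-\frac{(R_v-R_1)(R_v-R_1)^T}{(e_v-e_1)^TR(e_v-e_1)}.\tag{4}$$

Now add the node $u=n+1$ with targets $v_1,\dots,v_m$. For zero-mean $f\in\mathbb R^n$ and a value $z$ at $u$,
$$Q_{n+1}(f,z)=Q_n(f)+\sum_j(f_{v_j}-z)^2-\lambda'z^2,\qquad\lambda'=\lambda n/(n+1).$$
Put $E=[e_{v_1},\dots,e_{v_m}]$, $\Omega=(I+E^TRE)^{-1}$ and $\tau=(\mathbf 1^T\Omega\mathbf 1-\lambda')^{-1}$. If $\tau>0$, block inversion shows that this form is positive definite, with inverse
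$$\tilde R=R-RE\Omega E^TR+\tau ww^T,\qquad w=e_u+RE\Omega\mathbf 1.\tag{5}$$
The new $R$ is $\Pi\tilde R\Pi$, where $\Pi$ projects onto the zero-mean vectors of $\mathbb R^{n+1}$.

We have $\tilde R_{uu}=\tau$. On the old nodes $\tilde R=R-RETE^TR$, where $T=\Omega-\tau\Omega\mathbf 1\mathbf 1^T\Omega$ satisfies
$$\xi^TT\xi=\min_z\big[(\xi-z\mathbf 1)^T\Omega(\xi-z\mathbf 1)-\lambda'z^2\big].\tag{6}$$

*Step 2: The procedure.* Take $r$ from Proposition 4 with $k=K$, and put $\gamma=r/(1-r)$. All values of $\gamma$ equal $1/(\sqrt m-1)+O(1/D)$. Each node carries a label $\ell(v)\in[1,K]$, initially $1$.

Let $d$ be the current degree vector of the true graph. Put $x=d-2m\mathbf 1-z_0e_1$, where the constant $z_0$ makes $x$ have zero mean. Each step adds $\sum_j(e_{v_j}-e_u)$ to $x$. Let $y=Rx$. Before each step we ensure that, for all $v$,
$$\|R_v-R_1\|^2\le H,\qquad(y_v-y_1)^2\le H,\qquad R_{vv}\le\gamma(\ell(v))+1/H.\tag{7}$$

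The columns $R_v$ sum to zero, and so do the $y_v$. Also, $R_1$ is constant on at least $n_1$ nodes, and $R\pi_n=(y+z_0R_1)/Z_n$. So (7) implies
$$\|R_v\|^2\le4H,\qquad y_v^2\le4H,\qquad R_{11}^2\le4H/n_1,\qquad\|R\pi_n\|^2\le CH/n.\tag{8}$$

Call a step *bad* if $v_i=v_j$ or $|R_{v_iv_j}|>1/H$ for some $i\ne j$, and *good* otherwise. In a bad step, reroute all edges of $u$ to node $1$ in $\mathcal E_{n+1}$, so that $E=[e_1,\dots,e_1]$. The vector $x$ and the labels always use the true targets.

In both cases $E^TRE\preceq\mathrm{diag}(\gamma(\ell(v_j)))+(m/H)I$. Therefore
$$\Omega\succeq\mathrm{diag}\big(1-r(\ell(v_j))\big)-(m/H)I .$$
It follows that $0<\tau\le C$, so positive definiteness is preserved.

If $\ell:=\sum_j\ell(v_j)\le K$, set $\ell(u)=\ell$. Then (3) gives $\tau\le\gamma(\ell(u))$. If $\ell>K$, tie $u$ and set $\ell(u)=1$. Next reset the labels of the targets to $1$. Finally, while some node violates (7), tie it.

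During these ties all diagonal entries of $R$ are at most $C$, and $R_{11}=o(1)$. This follows from (5), (8) and the fact that (4) decreases $R$. A tied node therefore never violates (7), and the tying terminates.

We need one more consequence of the bound on $\Omega$. At $\Omega=(1-1/\sqrt m)I$ and $\lambda'=\lambda_*$, the diagonal entries of $T$ equal $\lambda_*/m>0$. In our procedure, $\Omega\succeq(1-1/\sqrt m-1/D)I$ and $\lambda'\le\lambda_*+1/D$. By (6), for large $D$ there are constants $t_0\ge\lambda_*/(2m)$ and $t_1>0$ such that
$$\xi^TT\xi\ge t_0\sum_j\xi_j^2-t_1\sum_{i\ne j}\xi_i\xi_j.\tag{9}$$

*Step 3: Expected increments.* Fix a small constant $w_0>0$ and put $\zeta=1+w_0^2$. We track $\mathrm{tr}\,R$ and
$$\Theta=\sum_v\big(R_{vv}-\gamma(\ell(v))\big)_+^2,\qquad Y=x^TRx,\qquad V=\sum_v(\zeta^{\ell(v)-1}-1).$$
All four are nonnegative, start at zero, and are not increased by a tie.

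Stop the procedure if $\max\pi_n>H^{-8}$, $Y>Z_n$ or $V>w_0n$. The estimates below are conditional on the past and hold before this stop. They concern the increments before the ties that restore (7). Note that $n\ge H^8$.

Put $M_v=\sum_i\pi_n(i)R_{vi}^2$. By (8), $M_v\le4H^{-7}$ and $\sum_vM_v\le4H$. By Markov's inequality, a step is bad with probability at most $CH^{-5}$.

By (5) and (8), a bad step increases each of $\mathrm{tr}\,R$, $\Theta$ and $Y$ by at most $CH$. The bounds derived below for good steps are at most $CH$ in absolute value for every choice of targets. We may therefore average these bounds over independent targets, with an error $O(H^{-4})$.

(a) *The trace.* Put $\chi_v=t_1\sum_{i\ne j}R_{vv_i}R_{vv_j}$. In a good step, (9) gives $\tilde R_{vv}\le R_{vv}+\chi_v$ for old $v$. By independence,
$$\mathbb E\chi_v=t_1m(m-1)(R\pi_n)_v^2,\qquad\mathbb E\chi_v^2\le CM_v^2 .$$
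Thus $\sum_v(\mathbb E\chi_v+\mathbb E\chi_v^2)\le CH^{-6}$. The projection $\Pi$ does not increase the trace, so $\mathbb E\,\Delta\mathrm{tr}\,R\le C$.

(b) *The diagonal.* If $v$ is a target in a good step, (9) gives
$$\tilde R_{vv}\le R_{vv}-t_0R_{vv}^2+O(1/H)\le\gamma(1).$$
The last inequality holds for large $D$, because $R_{vv}\le\gamma(1)+O(1/D)$ and both $t_0$ and $\gamma(1)$ are bounded below. So, before projection, the targets contribute nothing to $\Theta$ even with their labels reset. Neither does $u$, unless it is tied at once, and that tie removes its contribution.

For the other nodes use $(b+\chi)_+^2\le(b_++\chi)^2$. The increase of $\Theta$ before projection is then at most
$$\sum_v\Big[2\big(R_{vv}-\gamma(\ell(v))\big)_+\chi_v+\chi_v^2\Big],$$
summed over all old nodes with their old labels. Since $\tilde R\mathbf 1=\tau w$ and $\|w\|\le C\sqrt H$, the projection changes the diagonal by at most $C\sqrt{H/n}$ in $\ell^1$ norm. Hence $\mathbb E\,\Delta\Theta\le CH^{-3}$.

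(c) *The degree vector.* In a good step the new $x$ is $x+E\mathbf 1-me_u$, which has zero mean. Substituting it in (5), with $\xi=E^Ty-\mathbf 1$, gives the identity
$$\Delta Y=m-\xi^TT\xi .$$
By (9), $\Delta Y\le m+t_1\sum_{i\ne j}(y_{v_i}-1)(y_{v_j}-1)$. Also $\mathbb Ey_{v_j}=(Y+z_0y_1)/Z_n$. So $\Delta Y$ is bounded above by a variable of size $O(H)$ whose mean is at most
$$m+C(Y/Z_n-1)^2+o(1).\tag{10}$$
This mean is at most $C$. When $Y/Z_n$ is close to $1$, it is smaller than $\Delta Z_n=2m+\delta$, because $\delta>-m$.

(d) *The labels.* A node with $\ell(v)>1$ has no in-edge. Hence $w_1:=\mathbb E\zeta^{\ell(v_j)-1}-1=(m+\delta)V/Z_n\le w_0$. Counting the new label and the resets,
$$\mathbb E\,\Delta V\le\zeta^{m-1}(1+w_1)^m-1-mw_1+o(1)\le Cw_0^2+o(1)\le w_0$$
for small $w_0$. Moreover, $|\Delta V|\le m\zeta^K\le H$. By Markov's inequality, $\sum_j\ell(v_j)>K$ has probability at most $C\zeta^{-K}$.

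*Step 4: Counting the ties.* Both $Y-Z_n$ and $V-w_0n$ start below $-cn_1$. By (c) and (d), their increments are bounded above by variables of size $O(H)$. For small $c$, these variables have nonpositive conditional mean whenever the process is in $[-cn_1,0]$. Apply Azuma's inequality to each possible time interval of crossing. Either process becomes positive with probability at most $CN^2\exp(-cN/H^4)$. So w.h.p. the procedure reaches time $N$.

By (4), a tie caused by the first condition of (7) lowers $\mathrm{tr}\,R$ by at least $cH$. One caused by the second lowers $Y$ by at least $cH$. One caused by the third lowers $\Theta$ by at least $H^{-2}$. By (a)-(c), the expected number of these ties is at most $CN/H$. By (d), the expected number of ties caused by large labels is at most $CN\zeta^{-K}$.

Finally, add to $A$ the nodes born in bad steps. Markov's inequality gives $|A|\le Ne^{-cK}$ w.h.p. If $f$ is constant on $A$, the rerouted edges have zero energy. Therefore $\mathcal E(f)\ge\mathcal E_N(f)\ge\lambda\|f-\bar f\mathbf 1\|^2$. □

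**Proposition 7.** *W.h.p., every zero-mean $f$ satisfies*
$$\mathcal E(f)\ge\sum_v\mu\big(\max\{K,ms_v\}\big)f_v^2-CK^{-1/4}\|f\|^2.\tag{11}$$

*Proof.* Scale so that $\|f\|^2=N$, and take $A$ from Proposition 6. Let $J=\lfloor c'K\rfloor$, with $c'$ so small that $16^J\mathrm{vol}(A)\le N/K$. Since $\sum_{j\ge0}2^j(|f_v|-2^j)_+\le2f_v^2$, some level $b=2^j$ with $J\le j<2J$ satisfies
$$b\sum_v(|f_v|-b)_+\le2N/J.\tag{12}$$
Let $f'$ be $f$ clipped to $[-b,b]$, and let $f''=f-f'$. Both are nondecreasing functions of $f$, so $\mathcal E(f)\ge\mathcal E(f')+\mathcal E(f'')$.

The support of $f''$ has at most $4^{-J}N$ nodes. Proposition 5 applies to it with $\eta=4^{-J}$, for which $\sqrt\varepsilon\le CK^{-1/4}$.

Setting $f'$ to zero on $A$ changes its energy and its squared norm by $O(N/K)$. The resulting vector has mean at most $1/b+b|A|/N$ in absolute value. Proposition 6 therefore gives $\mathcal E(f')\ge\mu(K)\|f'\|^2-CN/K$.

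Add the two bounds, noting that $\mu(K)\le\lambda_*+c$ for large $N$. Since $f_v^2=f_v'^2+f_v''^2+2b|f''_v|$, the claim follows from (12). □

## VI. Eigenvalues and Localization

**Theorem 1.** *In the model of Sec. III, let $2\le B=o(N)$ and $h=\log_m\ln(N/B)$. W.h.p., $\Lambda(h+C)\le\lambda_B\le\Lambda(h-C)$, and so*
$$\lambda_B=(\sqrt m-1)^2+\frac{\pi^2\sqrt m}{h^2}+O(h^{-3}).$$
*In particular, $\lambda_2\to(\sqrt m-1)^2$ in probability for every $m\ge2$ and $\delta>-m$.*

*Proof.* The upper bound is Proposition 3. For the lower bound, take $k=C'\ln(N/B)$ with $C'$ large. By Proposition 2, $|\Phi_k|\le B^2/N<B-1$. The zero-mean vectors vanishing on $\Phi_k$ thus form a space of codimension at most $B-1$.

On this space, (11) gives $\mathcal E(f)\ge(\mu(mk)-o(h^{-3}))\|f\|^2$. The min-max principle and (1) give $\lambda_B\ge\Lambda(h+C)$. □

**Theorem 2.** *In the model of Sec. III, the following hold.*

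*(a) Let $2\le B=o(N)$. W.h.p., $|\Phi_K|=o(N)$, and every zero-mean signal $f$ of bandwidth $B$ has $\|f\|_{\Phi_K}^2\ge(1-C/h)\|f\|^2$.*

*(b) For all $\alpha,\epsilon\in(0,1)$ there are $\theta,\kappa>0$, depending also on the model, with the following property. Let $2\le B\le N^{1-\alpha}$ and $\Phi=\Phi_{\theta\ln N}$. W.h.p., $|\Phi|\le N^{1-\kappa}$, and every zero-mean signal $f$ of bandwidth $B$ has $\|f\|_\Phi^2\ge(1-\epsilon)\|f\|^2$.*

*Proof.* The bounds on the set sizes follow from Proposition 2. Let $\|f\|=1$, so that $\mathcal E(f)\le\Lambda(h-C)$. Let $b$ be the energy $\sum f_v^2$ outside the set in question.

(a) The coefficients in (11) are at least $\lambda_*$ everywhere. Outside $\Phi_K$ they are at least $\mu(mK)\ge\lambda_*+c/h$. Hence $cb/h\le C/h^2$.

(b) Now $h=\log_m\ln N+O_\alpha(1)$, and all islands have at most $C\ln N$ nodes. For some constant $C_\alpha$ independent of $\theta$, the coefficients in (11) are therefore at least $\Lambda(h+C_\alpha)$ everywhere. Outside $\Phi$ they are at least $\Lambda(h+C_\alpha-\log_m(1/\theta))$. By (1),
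$$b\log_m(1/\theta)\le C_\alpha+C+o(1).$$
A sufficiently small $\theta$ gives $b\le\epsilon$. □

The condition $B=o(N)$ in (a) is necessary. Any set of fewer than $B-1$ nodes is missed entirely by some zero-mean signal of bandwidth $B$.

With $\epsilon=0.05$, part (b) bounds the *energy concentration ratio* of [3] by $N^{-\kappa}$. By (a), all nodes of degree other than $m+1$, including all hubs, together carry a vanishing fraction of the energy.

## VII. Subsampler Design

The set $\Phi$ is found in linear time: keep the nodes of degree $m+1$, and retain the components of size at least $\theta\ln N$.

**Theorem 3.** *Consider the model of Sec. III. For each $\alpha\in(0,1)$ there is $\kappa>0$ such that, for $2\le B\le N^{1-\alpha}$, the graph w.h.p. has the following property. For every budget $N^{1-\kappa}\le M\le N$, there are a randomized choice of at most $M$ distinct nodes and an estimate from their single bit recordings with*
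$$\mathrm{MSE}\le C\Big(\frac BN+\frac1M\Big)$$
*for every signal of bandwidth $B$ with $\|g\|_\infty\le1$. Here $C$ also depends on the noise variance.*

*Proof.* Take $\Phi$ from Theorem 2(b) with $\epsilon=1/10$. Decrease $\kappa$ so that $|\Phi|\le M/4$. Let $\Phi'$ be any disjoint set of the same size, and put $\phi=\Phi\cup\Phi'$. For every real $t$ and every zero-mean $f$ of bandwidth $B$, the triangle inequality gives
$$\|t\mathbf 1+f\|_\Phi+\|t\mathbf 1+f\|_{\Phi'}\ge\|f\|_\Phi-\|f\|_{\Phi'}\ge\|f\|/2.\tag{13}$$

Let $\Psi'=F$. Let $\tilde g$ minimize the convex function $\sum_{v\in\phi}(\Psi(\tilde g_v)-X_v\tilde g_v)$ over signals of bandwidth $B$ bounded by $1$. Since $F'\ge c$ on $[-3,3]$, first-order optimality gives
$$c\|\tilde g-g\|_\phi^2\le\sum_{v\in\phi}(X_v-F(g_v))(\tilde g_v-g_v).$$
The variables $X_v-F(g_v)$ are independent and centered, with variance at most $1/4$. The restriction of $\tilde g-g$ to $\phi$ lies in a fixed space of dimension at most $B$. Projecting the noise onto that space gives $\mathbb E\|\tilde g-g\|_\phi^2\le CB$. Let $\tilde f$ and $f$ be the zero-mean parts of $\tilde g$ and $g$. By (13), $\mathbb E\|\tilde f-f\|^2\le CB$.

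It remains to estimate $\bar g$. Sample a uniformly random set $S$ of $\lfloor M/2\rfloor$ nodes outside $\phi$. Let $\hat t$ minimize $\sum_{v\in S}(\Psi(t+\tilde f_v)-X_vt)$ over $t\in[-1,1]$. First-order optimality and $F'\le C$ give
$$c\,|\hat t-\bar g|\le\Big|\frac1{|S|}\sum_{v\in S}(X_v-F(g_v))\Big|+\frac C{|S|}\sum_{v\in S}|\tilde f_v-f_v| .$$
The set $S$ is independent of $\tilde f$ and is drawn from at least $N/2$ nodes. Hence $\mathbb E(\hat t-\bar g)^2\le C(1/M+B/N)$. Take $\hat g=\hat t\mathbf 1+\tilde f$. □

If also $B\ge N^\alpha$, then $M=N^{1-\min(\kappa,\alpha)}$ gives the rate $O(B/N)$, which [1] obtains from all $N$ nodes.

Such a saving depends on localization. On a cycle, the first $B$ eigenvectors have total energy at most $2B/N$ at each node. The Cramér-Rao bound then gives an MSE of at least order $B/M$ for unbiased estimates from any $M$ nodes, even without quantization.

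## VIII. Conclusions

We have determined the lower edge of the Laplacian spectrum of affine preferential attachment graphs to second order. Neither term depends on the power-law exponent. Zero-mean signals of bandwidth $o(N)$ concentrate on rare trees of nodes of degree $m+1$. For bandwidths between $N^\alpha$ and $N^{1-\alpha}$, this allows single bit estimation at the full-sampling rate from a polynomially small fraction of the nodes.

The results are asymptotic, and $h$ grows very slowly. They are not numerical predictions for graphs of the size simulated in [1]. We have treated independent draws, and have not covered the variant that forces the $m$ targets to be distinct. We have also not determined the best exponent $\kappa$, or whether an individual eigenvector concentrates near a single island.
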